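# When does adjusted least squares fitting return a real hypersurface?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjusted least squares fits a polynomial equation of degree $r$ to points in $\mathbb R^q$ while estimating the noise variance. We ask whether the fitted equation has any real solutions. We characterize the polynomials that occur as unique fits by a condition on sums of squares. It follows that a unique fit always defines a real hypersurface if $q\le2$, if $r\le3$, or if $q=3$ and $r\le5$. In contrast, for even $r$ with $(q-2)(r-2)\ge6$, there is an open set of data on which the fitted polynomial is strictly positive. Among even degrees, only $(q,r)=(3,6)$ and $(4,4)$ remain undecided. The construction also gives positive forms, already of degree eight in four variables, that have no multiplier of at most their own degree in Hilbert's 17th problem, apart from their own scalar multiples.

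## 1. Introduction

Let $\mathcal P_r$ be the space of real polynomials of degree at most $r$ on $\mathbb R^q$. A method of algebraic hypersurface fitting assigns to data
$$\mathscr D=(d^{(1)},\dots,d^{(N)})\in(\mathbb R^q)^N$$
a nonzero $R\in\mathcal P_r$, and reports the set
$$\{d\in\mathbb R^q: R(d)=0\}.\tag{1}$$
The *adjusted least squares* (ALS) method uses the quadratic form
$$Q_\sigma(R)=\sum_{j=1}^N\big(\exp(-\sigma^2\Delta/2)\,R^2\big)(d^{(j)}),\tag{2}$$
where $\Delta$ is the Laplacian. The operator in (2) removes the bias caused by Gaussian noise with covariance $\sigma^2I$. When $\sigma$ is unknown, it is estimated by the value $\widehat\sigma\ge0$ at which $Q_\sigma$ is positive semidefinite and singular. An *ALS fit* is a nonzero element of the kernel of $Q_{\widehat\sigma}$. We call the fit *unique* if the kernel has dimension one, and *empty* if the set (1) is empty.

The method is due to Kukush, Markovsky and Van Huffel [10] for quadrics, and to Shklyar [15] and Markovsky [12] for higher degrees. For $q=1$ it coincides with Lindsay's moment estimator for normal mixtures [11]. Usevich and Markovsky [16] described the structure of the matrix of (2), proved invariance results, and proposed to use ALS on data that need not follow the noise model. Bias-corrected moment matrices with known noise covariance are used in [8] to estimate general algebraic sets.

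The proposal of [16] raises a basic question: *can the fit be empty?* If the corrected moments were those of a measure, then (1) would contain its support. But $\widehat\sigma$ marks the point where the moment matrix stops being positive semidefinite. This may come later than the point, studied in [7], where the backward heat flow leaves the set of moments of measures. Consistency theorems do not help, since they assume that a true hypersurface exists.

The question turns out to concern *multipliers* of a nonnegative form $F$, that is, forms $G\ne0$ such that $FG$ is a sum of squares. Hilbert [9] showed that a ternary form always has a multiplier of smaller degree. Lower bounds have been proved for multipliers that are themselves sums of squares. They come from finite sets in [1, 2] and from Harnack curves in [3], where degree $\deg F-4$ is shown to be necessary for some ternary forms. Coleman and Pasechnik [6] determined when a quadratic multiplier suffices. An empty fit requires more: all multipliers of degree at most $\deg F$, except the scalar multiples of $F$, must be excluded.

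**Contribution of the paper.** We describe the set of all unique ALS fits (Theorem 1). With $e=\lfloor r/2\rfloor$, we show that a unique fit is never empty if $(q-2)(e-1)\le1$, and can be empty if $(q-2)(e-1)\ge3$ (Theorem 2). We do not settle the case $(q-2)(e-1)=2$. The existence of empty fits rests on a lower bound for arbitrary multipliers (Theorem 3), which shows that Hilbert's degree-lowering step fails in four or more variables. In four variables we know of no earlier bound of this size, even for multipliers that are sums of squares.

The use of solitary nodes as an obstruction, followed by a perturbation that removes them, is due to Blekherman, Smith and Velasco [3]. We add a degeneration that makes the obstruction apply to all multipliers, and a construction of complete intersection curves with enough solitary nodes.

Section 2 collects facts about moments. Section 3 states the results and treats the cases of real fits. Section 4 reduces the existence of empty fits to that of certain curves, which are constructed in Section 5.

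## 2. Notation and background

Throughout, $r\ge2$. We write $S=\mathbb R[x_0,\dots,x_q]$, and $S_k$ for the forms of degree $k$. The *homogenization* of $R\in\mathcal P_r$ is the form $F\in S_r$ with $F(1,d)=R(d)$. A form is *positive* if it is positive outside the origin. Noise with covariance $\sigma^2\Sigma_0$, for a known positive definite $\Sigma_0$, reduces to (2) by a linear change of variables.

### 2.1. Moment functionals and the heat flow

Let $\mathcal A$ be the affine space of linear functionals $L$ on $\mathcal P_{2r}$ with $L(1)=1$. Its dimension is $n=\binom{q+2r}{q}-1$. Put
$$\mathcal K=\{L\in\mathcal A: L(f^2)\ge0\text{ for all }f\in\mathcal P_r\},\qquad \mathcal N(L)=\{f\in\mathcal P_r:L(f^2)=0\}.$$
For $L\in\mathcal K$, the set $\mathcal N(L)$ is the kernel of the bilinear form $L(fg)$ on $\mathcal P_r$.

Let $\delta_u$ denote evaluation at $u$, and let $L_{\mathscr D}=N^{-1}\sum_j\delta_{d^{(j)}}$. The operators $H_t=\exp(t\Delta/2)$ form a group. For $t\ge0$ we have $H_tf=\mathbf E f(\cdot+\sqrt t\,\xi)$, where $\xi$ is a standard Gaussian vector. In this notation $Q_\sigma(R)=N\,L_{\mathscr D}H_{-\sigma^2}(R^2)$.

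The first statement of the next lemma is Shklyar's existence and uniqueness result for $\widehat\sigma$ (see [15] and [16, §2]).

**Lemma 1.** *For $L\in\mathcal K$ there is a unique $\tau\ge0$ such that $LH_{-\tau}\in\mathcal K$ and $\mathcal N(LH_{-\tau})\ne0$. The set of $L$ for which this kernel is a line is open in $\mathcal K$, and the line depends continuously on $L$.*

*Proof.* Let $L'\in\mathcal K$, $t>0$ and $0\neq f\in\mathcal P_r$. Then $L'H_t(f^2)=\mathbf E L'(f(\cdot+\sqrt t\xi)^2)\ge0$. In the case of equality, $\mathcal N(L')$ contains all translates of $f$, hence all its derivatives, hence the constant $1$. This is impossible, so $L'H_t$ is positive definite.

The set of $t$ with $LH_{-t}\in\mathcal K$ is closed and contains $0$. It is bounded above because $LH_{-t}(d_1^2)=L(d_1^2)-t$. Let $\tau$ be its maximum. The smallest eigenvalue of the form $LH_{-t}(fg)$ is positive for $t<\tau$ and negative for $t>\tau$. Hence $\tau$ is unique and continuous in $L$. The last statement follows from the continuity of simple eigenspaces. $\square$

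### 2.2. Data sets with prescribed moments

Let $\mathcal M\subset\mathcal K$ be the convex hull of the $\delta_u$. Part 2 below is a version of the averaging set theorem of Seymour and Zaslavsky [14].

**Lemma 2.**
1. *If $N\ge n$, almost every data set has a unique ALS fit.*
2. *If $L$ is interior to $\mathcal M$, then for every sufficiently large $N$ there is a data set of $N$ points with $L_{\mathscr D}=L$.*

*Proof.* A polynomial with zero gradient is constant. So the functionals $f\mapsto\partial_if(u)$ span the direction space of $\mathcal A$, and $n$ of them suffice. Thus, for $N\ge n$, the polynomial map $\mathscr D\mapsto L_{\mathscr D}$ is a submersion somewhere, and therefore almost everywhere.

1. If $\mathcal N(L)$ contains independent $f_1,f_2$, then $f_1^2$ and $f_2^2$ define different supporting hyperplanes of $\mathcal K$ at $L$. The boundary of $\mathcal K$ is semialgebraic, so it is a smooth hypersurface outside a set of dimension at most $n-2$. That set contains all such $L$. Their trajectories $\{LH_t\}$ fill a set of dimension at most $n-1$, whose preimage under $\mathscr D\mapsto L_{\mathscr D}$ has measure zero.

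2. The sums of $n$ evaluations cover a ball in $n\mathcal A$, say with centre $L_0$ and radius $\rho$. By repeating points, the sums of $kn$ evaluations cover the ball with centre $kL_0$ and radius $k\rho$. Choose finitely many $\delta_{v_i}$ whose convex hull has $L$ in its interior, and fix $k$ with $k\rho>\sum_i\|\delta_{v_i}\|$. For large $N$,
$$NL-kL_0=\sum_iw_i\delta_{v_i},\qquad w_i\ge0,\quad\sum_iw_i=N-kn.$$
Round the $w_i$ to nonnegative integers $w_i'$ with the same sum and $|w_i-w_i'|<1$. Then $NL-\sum_i w_i'\delta_{v_i}$ lies in the second ball, so it is a sum of $kn$ evaluations. $\square$

**Note 1.** If the fit is not unique, some fit vanishes at any prescribed point. For this reason, and in view of Lemma 2, we study unique fits only.

### 2.3. Two classical results

* **Sign-changing criterion** [4, Theorem 4.5.1]. If an irreducible real form takes both signs, it divides every form that vanishes on its real zeros. We call a form that takes both signs *indefinite*.
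* **Hilbert's theorem** [9]. For a nonnegative ternary form $F$ of degree $m\ge4$, there is a nonzero nonnegative form $G$ of degree $m-4$ such that $FG$ is a sum of squares.

## 3. The range of the ALS estimator

### 3.1. Rigid forms and summary of results

**Definition 1.** A graded real algebra is *real in degree $r$* if $\sum_i f_i^2=0$, with all $f_i$ of degree $r$, implies that all $f_i=0$. A nonzero $F\in S_r$ is *rigid* if $S/(F)$ is real in degree $r$, that is,
$$\sum_if_i^2\in(F),\quad f_i\in S_r\quad\Longrightarrow\quad f_i\in\mathbb RF\text{ for all }i.$$

**Theorem 1.** *A polynomial $R\in\mathcal P_r$ is the unique ALS fit of some data set if and only if its homogenization is rigid. In that case there are such data sets of every sufficiently large size.*

**Theorem 2.** *Let $e=\lfloor r/2\rfloor$.*
1. *If $(q-2)(e-1)\le1$, the unique ALS fits are exactly the polynomials whose homogenization is a product of pairwise non-proportional indefinite irreducible forms. In particular, every unique fit changes sign on $\mathbb R^q$.*
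2. *If $(q-2)(e-1)\ge3$, then for every sufficiently large $N$ some data set of $N$ points has a unique fit that is empty. For even $r$, this holds on a nonempty open subset of $(\mathbb R^q)^N$.*

**Theorem 3.** *If $e\ge2$ and $(q-2)(e-1)\ge3$, the positive rigid forms make up a nonempty open subset of $S_{2e}$. For such a form $F$, every multiplier of degree at most $2e$ is a scalar multiple of $F$.*

*Table 1. Can a unique ALS fit be empty?*

| | $r=2,3$ | $r=4,5$ | $r=6,7$ | $r\ge8$ |
|---|---|---|---|---|
| $q\le2$ | no | no | no | no |
| $q=3$ | no | no | undecided | yes |
| $q=4$ | no | undecided | yes | yes |
| $q\ge5$ | no | yes | yes | yes |

### 3.2. Characterization of the fits

The separation step below is standard; compare [3, Proposition 2.5]. The heat flow then turns the separating functional into data.

*Proof of Theorem 1.* Let $R$ be the unique fit of $\mathscr D$, and put $L=L_{\mathscr D}H_{-\widehat\sigma^2}$. If $\sum f_i^2=Rg$ with $f_i,g\in\mathcal P_r$, then $\sum L(f_i^2)=L(Rg)=0$. So $f_i\in\mathcal N(L)=\mathbb RR$, which is rigidity.

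Conversely, let the homogenization of $R$ be rigid. Then $R$ is not constant, since $x_0^r$ divides $(x_0^{r-1}x_1)^2$. Let $V$ be a complement of $\mathbb RR$ in $\mathcal P_r$. The compact convex set
$$\operatorname{conv}\{f^2:f\in V,\ \|f\|=1\}\tag{3}$$
does not meet the subspace $R\mathcal P_r$. Hence some functional $L$ vanishes on $R\mathcal P_r$ and is positive on (3). We have $L((cR+f)^2)=L(f^2)$ for $f\in V$. Thus $L(1)>0$, and after normalization $L\in\mathcal K$ and $\mathcal N(L)=\mathbb RR$.

Rescale $LH_t$ by the factor $t^{-1/2}$. As $t\to\infty$,
$$LH_t\big(f(\cdot/\sqrt t)\big)=\mathbf E\,L\big(f(\cdot/\sqrt t+\xi)\big)\longrightarrow\mathbf Ef(\xi).$$
The limit functional is positive on every nonzero nonnegative polynomial, so it is interior to $\mathcal M$. Since $\mathcal M$ is invariant under scaling, $LH_t$ is interior to $\mathcal M$ for some $t>0$. By Lemma 2, $LH_t=L_{\mathscr D}$ for a data set of any large size. By Lemma 1, this data set has $\widehat\sigma^2=t$ and the unique fit $R$. $\square$

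### 3.3. Operations on rigid forms

**Lemma 3.** *Let $g_1,\dots,g_k$ be a homogeneous regular sequence in a positively graded real polynomial ring. If the quotient is real in degree $r$, it remains so after a small perturbation of the $g_i$ that preserves their degrees. In particular, rigidity is an open condition.*

*Proof.* Nearby sequences are regular and have the same Hilbert series. So the components $I_r$ and $I_{2r}$ of the ideal vary continuously. A complement $V$ of $I_r$ remains a complement. The quotient is real in degree $r$ exactly when the compact set (3) misses $I_{2r}$, and this is an open condition. $\square$

Arguments like part 2 of the next lemma appear in the study of extremal sums of squares in [5].

**Lemma 4.** *Let $F$ be rigid. (Nonzero constants are rigid of degree $0$.)*
1. *Every factor of $F$ is rigid.*
2. *If $G$ is irreducible, indefinite and does not divide $F$, then $FG$ is rigid.*
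3. *$F$ remains rigid when a variable is added to $S$.*

*Proof.* 1. Let $F=PG$ and $\sum f_i^2\in(P)$ with $\deg f_i=\deg P$. Then $\sum(Gf_i)^2\in(F)$, so $f_i\in\mathbb RP$.

2. Let $\sum f_i^2\in(FG)$ with $\deg f_i=\deg FG$. The $f_i$ vanish on the real zeros of $G$, so $f_i=Gh_i$. Then $F$ divides $\sum h_i^2$, and $h_i\in\mathbb RF$.

3. Let $\sum f_i^2\in(F)$ in $S[y]$ with $\deg f_i=\deg F$. Let $y^k$ be the highest power of $y$ in the $f_i$, and let $h_i\in S$ be its coefficients. Then $\sum h_i^2\in(F)$. By rigidity, both $x_0^kh_i$ and $x_1^kh_i$ lie in $\mathbb RF$. If $k>0$, this forces all $h_i=0$. So $k=0$ and $f_i\in\mathbb RF$. $\square$

### 3.4. The cases of real fits

*Proof of Theorem 2, part 1.* The products in the statement are rigid by Lemma 4, so they are unique fits by Theorem 1.

Conversely, let $F\in S_r$ be rigid. A square $P^2$ of positive degree is not rigid, since it divides $(Ph)^2$ for every $h$. So $F$ is squarefree by Lemma 4.

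Suppose that an irreducible factor $P$ of $F$ is nonnegative. Its degree $m$ is even and at most $2e$. By the hypothesis, one of the following cases occurs.

* $m=2$. Then $P$ is a sum of squares, and we put $G=x_0^2$.
* $q=2$ and $m\ge4$. Let $G$ be $x_0^4$ times the multiplier from Hilbert's theorem.
* $q=3$ and $m=4$. We follow Pasechnik [13]. Let $\lambda\ge0$ be the minimum of $P$ on the unit sphere. After a rotation, $P-\lambda|x|^4=ax_0^2+2bx_0+c\ge0$, where $a,b,c$ are ternary forms of degrees $2,3,4$. If $a=0$, then $b=0$, so $P$ is a sum of squares by Hilbert's theorem, and we put $G=x_0^4$. Otherwise $a\ge0$ and $ac-b^2\ge0$. Hilbert's theorem gives a nonzero quadratic form $a'\ge0$ such that $a'(ac-b^2)$ is a sum of squares. We put $G=aa'$, so that
$$PG=a'(ax_0+b)^2+a'(ac-b^2)+\lambda aa'|x|^4 .$$

In each case $G$ is a reducible form of degree $m$, and $PG$ is a sum of squares. Since $P$ is rigid, $G\in\mathbb RP$, which contradicts irreducibility. So all irreducible factors of $F$ are indefinite.

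As $r\ge2$, one of these factors is not proportional to $x_0$. Its real zeros are Zariski dense in its zero set. So it has a real zero at which $x_0\ne0$ and $\nabla F\ne0$, and the fit changes sign there. $\square$

## 4. Positive rigid forms from nodal curves

A *solitary node* of a real curve is a real ordinary double point whose two branches are complex conjugate. It is an isolated point of the real locus. We use two standard facts about a complete intersection curve $B\subset\mathbb P^q$ of degrees $e_1,\dots,e_{q-1}$. Every section of $\mathcal O_B(k)$ comes from a form, and $\omega_B=\mathcal O_B(\sum e_i-q-1)$.

### 4.1. Reduction to a curve

**Theorem 4.** *Let $T=(T_1,\dots,T_{q-1})$ be forms in $S_e$ that define a reduced complete intersection curve $B\subset\mathbb P^q$. Let $Z$ be its singular set. Assume that $\kappa:=(q-1)e-q-1<2e$, and that:*

* **(A)** *all points of $Z$ are solitary nodes;*
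* **(B)** *every complex irreducible component of $B$ contains a smooth real point of $B$;*
* **(C)** *every form of degree $e$ that vanishes on $Z$ lies in $(T)$;*
* **(D)** *there are tuples $T'$ arbitrarily close to $T$ with no real common zero in a fixed neighbourhood of $Z$.*

*Then $S_{2e}$ contains a positive rigid form.*

*Proof.* The proof has three steps.

**1. (A form $P\in S_{2e}$ that is negative on $Z$ and positive on $B(\mathbb R)\setminus Z$.)** Let $\nu:\widetilde B\to B$ be the normalization, and let $D=\nu^{-1}(Z)$. By (A), $D$ has no real points, and $B(\mathbb R)\setminus Z=\widetilde B(\mathbb R)$ is a finite union of circles. The forms of degree $2e$ that vanish on $Z$ restrict onto the sections of
$$\mathcal L=\nu^*\mathcal O(2e)(-D)\cong\omega_{\widetilde B}\otimes\nu^*\mathcal O(2e-\kappa).$$

Suppose that no such form is positive on $\widetilde B(\mathbb R)$. By convex separation, there are distinct points $p_i\in\widetilde B(\mathbb R)$ and numbers $c_i>0$ such that
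$$\sum_ic_i\,f(p_i)/|p_i|^{2e}=0\qquad\text{for all }f\in H^0(\mathcal L).$$
By Serre duality, $\omega_{\widetilde B}\otimes\mathcal L^{-1}$ then has a real meromorphic section $u$ whose only poles are simple poles at the $p_i$, and such that the differential $|x|^{2e}u$ has residue $c_i$ at $p_i$.

The residues are all positive. So $u$ vanishes somewhere on each arc of $\widetilde B(\mathbb R)$ between consecutive poles. On the component of $\widetilde B$ containing $p_1$, the section $u$ therefore has at least as many zeros as poles. But its line bundle $\nu^*\mathcal O(\kappa-2e)$ has negative degree on every component, a contradiction.

Hence some form vanishes on $Z$ and is positive on $\widetilde B(\mathbb R)$. Subtracting a small positive multiple of $|x|^{2e}$ gives $P$.

**2. (A degenerate hypersurface.)** Adjoin variables $t=(t_1,\dots,t_{q-1})$ of degree $e$, and put $W=|t|^2+P$. We claim that $S[t]/(T,W)$ is real in degree $2e$. Let $\sum f_i^2\in(T,W)$, where
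$$f_i=Q_i(t)+\sum_ja_{ij}t_j+b_i,\qquad a_{ij}\in S_e,\quad b_i\in S_{2e},$$
and the $Q_i$ are real quadratic forms.

The set $Z$ is nonempty by (C). Let $z\in\mathbb R^{q+1}$ represent any of its points. Since $P(z)<0$, the equation $W(z,t)=0$ defines a real sphere centred at $t=0$. Every $f_i(z,\cdot)$ vanishes on this sphere. Taking the odd part in $t$ gives $a_{ij}(z)=0$. Taking the even part shows that $Q_i$ is constant on the sphere, so $Q_i=\lambda_i|t|^2$.

By (C), $a_{ij}\in(T)$. Thus $f_i\equiv b_i':=b_i-\lambda_iP$ modulo $(T,W)$. As $W$ is monic in $t_1$, the ring $S/(T)$ embeds in $S[t]/(T,W)$, so $\sum (b_i')^2\in(T)$. The forms $b_i'$ therefore vanish on $B(\mathbb R)$, which is Zariski dense in $B$ by (B). Hence $b_i'\in(T)$, and the claim follows.

**3. (Perturbation.)** The sequence $(T,W)$ is regular. By Lemma 3, the ring $S[t]/(T'-\varepsilon t,\,W)$ is real in degree $2e$ for all $(T',\varepsilon)$ near $(T,0)$. For $\varepsilon\ne0$ this ring is $S/(F)$, where
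$$F=(T_1')^2+\dots+(T_{q-1}')^2+\varepsilon^2P.$$
So $F$ is rigid.

The compact set $\{P\le0\}\subset\mathbb P^q(\mathbb R)$ meets $B$ only in $Z$. By (D), we can choose $T'$ near $T$ with no common zero in this set. Then $F$ is positive for small $\varepsilon\ne0$. $\square$

### 4.2. Fibre products of rational curves

**Definition 2.** A *block* is a real curve $C$ of one of two kinds:

* a plane curve of degree $e\ge3$, for which we put $m=e$ and $c=e-3$;
* a complete intersection of two quadrics in $\mathbb P^3$, for which we put $e=2$, $m=4$ and $c=0$.

We require that $C$ is reduced, that its normalization is the real projective line, and that all its singularities are solitary nodes. We also require that, in coordinates $(x_0:x_1:y)$, it does not meet $\{x_0=x_1=0\}$.

A block has $\delta$ nodes, where $2\delta-2=cm$. The function $x=x_1/x_0$ induces a real map $\varphi:\mathbb P^1\to\mathbb P^1$ of degree $m$ on the normalization. A real value is *split* for $\varphi$ if it has $m$ distinct real preimages. The value of $x$ at a node of $C$ is never split for $\varphi$. Maxima and minima of $\varphi$ refer to the usual orientation of the circle $\mathbb P^1(\mathbb R)$.

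**Definition 3.** Blocks $C_1,\dots,C_J$ with the same $e$ are *compatible* if the following conditions hold.

1. The value of $x$ at each node of $C_i$ is split for all $\varphi_j$ with $j\ne i$.
2. Any common critical value of two of the maps is real and is split for the other maps. The critical points over it are real and simple. They are minima for one of the two maps and maxima for the other.

The *fibre product* $B$ is defined by all the equations $T=(T^{(1)},\dots,T^{(J)})$ of the blocks, with shared variables $x_0,x_1$ and separate variables $y^{(j)}$. It is finite over $\mathbb P^1$, so it is a complete intersection curve. Its points are images of tuples $(s_1,\dots,s_J)$ with $\varphi_1(s_1)=\dots=\varphi_J(s_J)$.

Let $Z_1\subset B$ be the set of points over the nodes of the blocks. Let $Z_2\subset B$ be the set of points at which two of the $s_j$ are critical.

**Lemma 5.** *The fibre product of compatible blocks is reduced, has singular set $Z_1\cup Z_2$, and satisfies (A) and (D). It satisfies (B) if some value is split for all $\varphi_j$.*

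*Proof.* Where all factors but one are smooth and unramified over $\mathbb P^1$, the curve $B$ is locally isomorphic to the remaining factor. This applies outside $Z_2$. At a point of $Z_1$ the coordinates in the other factors are real, so the point is a solitary node. The points of $Z_2$ are real and have the local equation $u^2=-v^2$. This proves that $B$ is reduced and satisfies (A).

Every component of $B$ maps onto $\mathbb P^1$. All points over a common split value are real and smooth. This gives the statement on (B).

For (D), dehomogenize by a linear form in $x_0,x_1$ that does not vanish on $Z$. At $z\in Z$, the left kernel of the Jacobian $dT(z)$ is spanned by one vector $\mu(z)$. We choose its sign so that the Hessian of $\mu(z)\cdot T$ is positive definite on $\ker dT(z)$. Then $\mu(z)\cdot T+K|T|^2\ge0$ near $z$ for large $K$. At a zero of a perturbed system $T+\eta U$, this function equals
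$$-\eta\,\mu(z)\cdot U+K\eta^2|U|^2.$$
So (D) follows, on taking $\eta>0$ small, if we find forms $U$ of degree $e$ with $\mu(z)\cdot U(z)>0$ for all $z\in Z$.

Call the nodes of a block $C_j$ and the real simple critical points of $\varphi_j$ *special*. To each special point $p$ we attach a nonzero vector $\mu_p$. At a node, it is defined as above for the system $T^{(j)}$. At a critical point, let $\zeta$ be an oriented local coordinate on the base. We require that $d(\mu_p\cdot T^{(j)})=-d\zeta$ at a minimum, and $d(\mu_p\cdot T^{(j)})=d\zeta$ at a maximum. Differentiating $\mu_p\cdot T^{(j)}=0$ twice along $C_j$ shows that the Hessian is positive on the tangent line in both cases.

Thus, up to a positive factor, $\mu(z)$ has the single nonzero block $\mu_p$ if $z\in Z_1$ lies over the node $p$. It has the two nonzero blocks $\mu_p,\mu_{p'}$ if $z\in Z_2$ lies over the critical points $p,p'$. It is therefore enough to arrange $\mu_p\cdot U^{(j)}(p)>0$ at all special points of each block.

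The special points of $C_j$ have at most $2\delta+2m-2=(c+2)m\le em$ preimages in $\mathbb P^1$. By interpolation with binary forms of degree $em$, a real section $h$ of $\mathcal O_{C_j}(e)$ can take arbitrary real values at the special points. Choose a constant vector $v$ with $\mu_p\cdot v\ne0$ for all $p$. Choose $h$ with $h(p)=\mu_p\cdot v$, and put $U^{(j)}=hv$. $\square$

**Lemma 6.** *The fibre product of $J$ compatible blocks satisfies (C) in each of the following cases:*
1. *$J(c+1)>e$;*
2. *$J(c+1)=e$, and no nonzero form $M(s_1,\dots,s_J)$ of multidegree $(m-2,\dots,m-2)$ on $(\mathbb P^1)^J$ vanishes on $Z_2$.*

*Proof.* Let $A=\mathbb R[x_0,x_1]$; all tensor products are over $A$. Let $A_j$ be the coordinate ring of $C_j$, let $I_j\subset A_j$ be the ideal of its nodes, and let $E_j=A_j/I_j$. The module $A_j$ is finite and Cohen–Macaulay, hence free over $A$. The module $E_j$ has depth one, so $I_j$ is free as well. We have $S/(T)=\bigotimes_jA_j$.

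Let $f\in S/(T)$ be homogeneous and vanish on $Z_1$. We show that $f\in\bigotimes_jI_j$. The ring $E_j\otimes\bigotimes_{i\ne j}A_i$ is free over $E_j$ and is generically reduced by Definition 3. So it is reduced, and $f$ has zero image in it.

Put $I'=\bigotimes_{i<j}I_i$, $A'=\bigotimes_{i<j}A_i$ and $A''=\bigotimes_{i>j}A_i$. Assume by induction that $f\in I'\otimes A_j\otimes A''$. Nodes of different blocks have different values of $x$. So some form $h\in A$ satisfies $hA'\subset I'$ and vanishes at no node of $C_j$. Multiplication by $h$ is injective on the free $E_j$-module $I'\otimes E_j\otimes A''$, and it factors through the natural map
$$I'\otimes E_j\otimes A''\longrightarrow A'\otimes E_j\otimes A''.$$
Hence this map is injective, and $f$ has zero image in its source. It follows that $f\in I'\otimes I_j\otimes A''$, which completes the induction.

An element of $I_j$ of degree $k$ pulls back to $\Pi_jM_j$. Here $\Pi_j$ is the binary form of degree $2\delta$ that vanishes at the preimages of the nodes, and
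$$\deg M_j=km-2\delta=(k-c)m-2.$$
So $I_j$ is zero in degrees at most $c$, and $\bigotimes_jI_j$ is zero in degrees below $J(c+1)$. This proves case 1.

In degree $J(c+1)$, the element $f$ is a sum of products of elements of the $I_j$ of degree $c+1$. It pulls back to $\Pi_1(s_1)\cdots\Pi_J(s_J)\,M$, with $M$ of multidegree $(m-2,\dots,m-2)$. The $\Pi_j$ have no real zeros. So if $f$ also vanishes on $Z_2$, then $M$ does too. In case 2 this gives $M=0$, and hence $f=0$. $\square$

## 5. Examples of compatible blocks

We now verify (A)–(D) for $q=3$, $e\ge4$, and for $(q,e)=(4,3)$ and $(5,2)$. In these cases $\kappa$ equals $2e-4$, $4$ and $2$ respectively, so $\kappa<2e$.

**Note 2.** Suppose that a real birational parametrization of a plane curve of degree $e$ sends $\binom{e-1}2$ distinct pairs of conjugate nonreal points to real points. Then all singularities of the curve are solitary nodes. Indeed, a point that receives $k\ge1$ pairs has delta invariant at least $2k-1$, and the delta invariants sum to $\binom{e-1}2$. So each singular point receives one pair and has delta invariant one.

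### 5.1. Dimension three, $e\ge5$

Start from the parametrization
$$s\mapsto(p_0:p_1:p_2)=(1:s^e:(s-1)^e)$$
of a rational Harnack curve, of the kind used in [3]. It is birational, because it is an immersion at $s=0$ and no other point has the same image.

The map $s\mapsto(\arg s,\arg(s-1))$ is a diffeomorphism from the upper half-plane onto $\{0<\alpha<\beta<\pi\}$. So $p_1/p_0$ and $p_2/p_0$ are both real at the $\binom{e-1}2$ points with
$$\arg s=a\pi/e,\qquad\arg(s-1)=b\pi/e,\qquad a,b\in\mathbb Z,\quad 0<a<b<e.$$
These solutions are nondegenerate. They persist under small real perturbations of the binary forms $p_i$, and so does birationality. Perturb $p_0$ and $p_1$ so that each has $e$ simple real roots. By Note 2 we obtain a block $C_1$, and all values near $0$ and $\infty$ are split for $\varphi_1=p_1/p_0$. In particular, its node values and critical values are finite and nonzero.

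Let $C_2$ be parametrized by $(p_0:\lambda p_1:p_2)$, so that $\varphi_2=\lambda\varphi_1$. For large $\lambda$, the node values of each block are split for the other, and there is no common critical value. So the blocks are compatible. The value $0$ is split for both maps. Finally, $J(c+1)=2e-4>e$. Lemmas 5 and 6 give (A)–(D).

### 5.2. The case $(q,e)=(4,3)$

Take two disjoint compact real intervals and three copies of the Riemann sphere. Glue the first copy crosswise to the second along one interval, and to the third along the other. The result is a triple cover of the sphere with four simple branch points, so it has genus zero. Conjugation on each sheet gives it a real structure with real points.

We thus obtain a real rational function $\varphi=p_1/p_0$ of degree three. All real values outside the two intervals are split. The left endpoints are the values of its two maxima, and the right endpoints are the values of its two minima.

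A point inside one of the intervals has a nonreal preimage $s_0$. The real binary cubics $p$ with $p(s_0)/p_0(s_0)\in\mathbb R$ form a space of dimension three, with a basis $p_0,p_1,p_2$. This basis parametrizes a plane cubic with a solitary node over the chosen point.

Construct three such blocks from the intervals
$$C_1:\ [-3,-2],\ [2,3];\qquad C_2:\ [1,2],\ [3,4];\qquad C_3:\ [-4,-3],\ [-2,-1].$$
They are compatible, and $0$ is split for all three maps. Here $J(c+1)=3=e$, so we must show that a trilinear form $M$ vanishing on $Z_2$ is zero.

The points of $Z_2$ over the values $2,3,-2,-3$ lie on four lines
$$(a_1,b_1,*),\quad(a_2,b_2,*),\quad(a_3,*,c_1),\quad(a_4,*,c_2),$$
with three points on each. The $a_i$ are distinct, $b_1\ne b_2$ and $c_1\ne c_2$. So $M$ vanishes on all four lines.

Choose coordinates with $a_1=b_1=0$ and $a_2=b_2=\infty$. The first two lines give $M=s_1\ell(s_3)+s_2\ell'(s_3)$, with $\ell,\ell'$ linear. The last two show that $\ell$ and $\ell'$ both vanish at $c_1$ and $c_2$. Hence $M=0$, and Lemmas 5 and 6 give (A)–(D).

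### 5.3. The cases $(q,e)=(5,2)$ and $(3,4)$

Both cases use the conic
$$w^2=(\psi-1)(\psi-\sqrt2),$$
with rational parameter $s=w/(\psi-\sqrt2)$, so that $s^2=(\psi-1)/(\psi-\sqrt2)$. The function $\varphi=\psi^2-1$ has degree four. With $\beta=2^{-1/4}$, its six critical points are as follows.

| $s$ | $\pm\beta$ | $0$ | $\infty$ | $\pm1$ |
|---|---|---|---|---|
| $\psi$ | $0$ | $1$ | $\sqrt2$ | $\infty$ |
| $\varphi$ | $-1$ | $0$ | $1$ | $\infty$ |
| type | minima | maximum | minimum | maxima |

The split values of $\varphi$ form the set $(-1,0)\cup(1,\infty)$. The real values with a nonreal preimage form the set $(-\infty,-1)\cup(0,1)$, and these are split for $-\varphi$. Together with the table, this shows that any block with map $\varphi$ is compatible with its mirror image under $x\mapsto-x$.

*A block with $e=2$.* Take $\psi_0\in(1,\sqrt2)$ and put
$$(x,y_1,y_2)=\big(\psi^2-1,\ \psi,\ (\psi-\psi_0)w\big).$$
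The functions $1,x,y_1,y_2$ span the quadratic functions on the conic that take equal values at the two conjugate points with $\psi=\psi_0$. Identifying these points gives a curve of arithmetic genus one with a solitary node. Our map embeds this curve by a complete linear system of degree four. The image is therefore a complete intersection of two quadrics.

*A block with $e=4$.* Let $\rho=(1+\sqrt2)/2$, and choose $2^{1/4}<a_1<a_2<\rho$. Then $\psi_0=a_1a_2/\rho$ lies in $(1,\sqrt2)$. Put
$$(x,y)=\big(\psi^2-1,\ (\psi-\psi_0)w-(a_1+a_2)\psi\big).$$
Over a value $x\in(0,1)$ other than $\psi_0^2-1$, the function $y$ takes two distinct real values and two conjugate nonreal values. So the map is birational onto a quartic.

The conjugate points with $\psi=\psi_0$ have a real image. Further, for $2^{1/4}<a<\rho$ the conic contains the point
$$\psi=iu,\qquad w=a-\frac{iu\rho}{a},\qquad u=\Big(\frac{a^2-\sqrt2}{\rho^2/a^2-1}\Big)^{1/2}.$$
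At this point $x$ is real and $\operatorname{Im}y=u(a-a_1)(a-a_2)/a$. So $a=a_1$ and $a=a_2$ give two more pairs with real images. By Note 2, the quartic is a block.

In both cases, let $B$ be the fibre product of the block and its mirror image. It lies in $\mathbb P^5$ for $e=2$ and in $\mathbb P^3$ for $e=4$, and $J(c+1)=e$. The set $Z_2$ consists of the nine points
$$(s_1,s_2)=(0,0),\quad(\pm1,\pm1),\quad(\infty,\pm\beta),\quad(\pm\beta,\infty),$$
with independent signs.

Let a form $M$ of bidegree $(2,2)$ vanish on $Z_2$. This set is invariant under the sign change of either coordinate, so we may assume that $M$ is even or odd in each variable.

* If $M=\gamma s_1s_2$, the point $(1,1)$ gives $M=0$.
* If $M=s_1(\gamma_0+\gamma_1s_2^2)$, the points $(\beta,\infty)$ and $(1,1)$ give $M=0$. The case with $s_1,s_2$ exchanged is the same.
* If $M=\gamma_0+\gamma_1s_1^2+\gamma_2s_2^2+\gamma_3s_1^2s_2^2$, the points $(0,0)$, $(\infty,\beta)$ and $(\beta,\infty)$ give $\gamma_0=0$ and $\gamma_1=\gamma_2=-\beta^2\gamma_3$. The point $(1,1)$ then gives $(1-\sqrt2)\gamma_3=0$.

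So $M=0$, and Lemmas 5 and 6 give (A), (C) and (D).

For (B), consider the curve $\varphi(s_1)=-\varphi(s_2)$ in $\mathbb P^1\times\mathbb P^1$, which has the same normalization as $B$. It has bidegree $(4,4)$, arithmetic genus $9$, and exactly the nine nodes listed above. If it has $k$ components, their geometric genera sum to $9-9+(k-1)$. This sum is also the dimension of the space of forms of bidegree $(2,2)$ that vanish at the nodes, which is zero. Hence $B$ is irreducible. It has smooth real points over a general $x\in(0,1)$, so (B) holds.

### 5.4. Existence of empty fits

*Proof of Theorem 3.* Theorem 4 and Sections 5.1–5.3 give positive rigid forms for $q=3$, $e\ge4$, and for $(q,e)=(4,3),(5,2)$. If $F$ is positive and rigid, so is $F+\varepsilon x_{q+1}^{2e}$ for small $\varepsilon>0$, by Lemmas 4 and 3. This covers all pairs with $(q-2)(e-1)\ge3$. Openness follows from Lemma 3.

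Let $G$ be a multiplier of $F$ of degree $2e-k$, where $k\ge0$ is necessarily even. Then $x_0^kGF$ and $x_1^kGF$ are sums of squares. By rigidity, $x_0^kG$ and $x_1^kG$ lie in $\mathbb RF$. So $k=0$ and $G\in\mathbb RF$. $\square$

*Proof of Theorem 2, part 2.* Let $F$ be as in Theorem 3. The polynomial $R(d)=F(1,d)$ is positive on $\mathbb R^q$. Its homogenization is $F$ if $r=2e$, and $x_0F$ if $r=2e+1$. The latter is also rigid, by Lemma 4. By Theorem 1, $R$ is the unique fit of data sets of every large size. For even $r$, positivity of the homogenization is an open condition, so Lemma 1 gives an open set of such data. $\square$

**Corollary 1.** *Let $r$ be even and $(q-2)(r-2)\ge6$. There is a distribution on $\mathbb R^q$ with a smooth compactly supported density such that, for independent samples from it, almost surely the ALS fit is unique and empty for all large $N$.*

*Proof.* By the preceding proof and Lemma 1, there is a data set $\mathscr D$ such that all functionals in a neighbourhood of $L_{\mathscr D}$ in $\mathcal K$ have a unique empty fit. Convolve the empirical distribution of $\mathscr D$ with a narrow smooth bump, so that its moments stay in this neighbourhood. The strong law of large numbers gives the result. $\square$

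**Note 3.** In the setting of Corollary 1, an empty fit also has positive probability under the Gaussian noise model, for every large $N$ and any true points, because the data then have a positive density. This is compatible with consistency of the estimator, which concerns the limit $N\to\infty$.

## 6. Conclusions

We showed that the unique ALS fits are exactly the polynomials whose homogenization is rigid. For plane curves of any degree, and for quadrics and cubics in any dimension, every unique fit is therefore a real hypersurface. The same holds for surfaces of degree at most five in $\mathbb R^3$. These guarantees need no assumption on the data, and they support the use of ALS beyond its noise model that was proposed in [16].

No such guarantee exists for octics in $\mathbb R^3$, sextics in $\mathbb R^4$, quartics in $\mathbb R^5$, or any larger degree or dimension. We have not decided the cases $q=3$, $r\in\{6,7\}$ and $q=4$, $r\in\{4,5\}$. For the even degrees, an open set of data with empty fits exists exactly when there is a positive rigid sextic in four variables, or a positive rigid quartic in five variables, respectively.
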